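# WHICH MEASUREMENT ERRORS ADMIT DECONVOLUTING KERNELS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random vector confined to a known ball in $\mathbb R^d$ is observed with an independent additive error. The error law is known and has a finite moment of some positive order, but is otherwise arbitrary. We give one condition on its characteristic function that is necessary and sufficient for each of three properties: every smooth function of the true value has an unbiased estimator with bounded variance; every smooth linear functional is root-$n$ estimable; and a density in a Sobolev ball of order $s>d/2$ can be estimated at a polynomial rate. On the line the condition is a lower bound on a logarithmic capacity. The same criterion determines the minimax mean integrated squared error of every such error law, up to replacing $n$ by a power of $n$, a polynomially small remainder and, for the most severe errors, a power of $\log\log n$. The characterization of polynomial rates extends to true values with tails like $\exp(-|u|^p)$, $p>1$. Smoothness of the error does not decide these questions: an error with the middle-thirds Cantor distribution rules out every polynomial rate.

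*Key Words and Phrases:* Corrected score, Deconvolution, Density estimation, Logarithmic capacity, Measurement error, Minimax rate, Unbiased estimation.

*AMS 2020 subject classifications.* Primary 62G07; secondary 62C20, 31A15, 32U35.

## 1. INTRODUCTION

### 1.1 The problem

Suppose that a random vector $U$ in $\mathbb R^d$, with density $g$, is seen only through $X=U+Z$. The error $Z$ is independent of $U$ and has a known law $\mu$ with characteristic function $\phi$. The data are $n$ independent copies of $X$.

The estimator of Stefanski and Carroll (1990) rests on an unbiasedness identity. For a kernel function $F$ they construct a deconvoluting kernel $F^*$ with
$$E\{F^*(X)\mid U\}=F(U). \tag{1.1}$$
The same identity defines the corrected scores of Stefanski (1989) and Nakamura (1990). Stefanski and Carroll obtained a polynomial rate for double-exponential errors and logarithmic rates for normal and Cauchy errors, and they attributed the difference to the smoothness of the error density. This raises two questions. For which errors can (1.1) be solved for every smooth $F$? For which errors is a polynomial rate attainable by any method?

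Carroll and Hall (1988) and Fan (1991) found optimal rates when $|\phi|$ has no zeros and decays regularly. Devroye (1989) proved consistency when $\phi\ne0$ almost everywhere. Structured sets of zeros are treated by Hall and Meister (2007), Delaigle and Meister (2011), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). For compactly supported $g$, Meister (2007) obtained logarithmic rates by analytic continuation from a neighborhood of the origin. These results do not locate the boundary between polynomial and slower rates for a general error law.

This paper locates it, assuming only that $Z$ has a finite moment of some positive order. When $U$ lies in a known ball, the two questions have the same answer (Theorem 3.1). For $d=1$ the answer is that, for some $A$ and all large $t$,
$$\operatorname{cap}\{u:\ |u-t|\le A\log t,\ \ |\phi(u)|\ge t^{-A}\}\ \ge\ A^{-1}\log t, \tag{1.2}$$
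where cap denotes logarithmic capacity. Theorem 2.1 gives two-sided risk bounds whether or not the condition holds, and Theorem 4.1 treats unbounded $U$ with light tails. The results do not identify the best exponent in the polynomial case.

The closest earlier theorem belongs to analysis. Ehrenpreis (1960) proved that convolution with a compactly supported $\mu$ maps $C^\infty(\mathbb R^d)$ onto itself if and only if $\phi$ is *slowly decreasing*: for some $A$ and all $t$,
$$\sup\{|\phi(u)|:\ |u-t|\le A\log(2+|t|)\}\ge (A+|t|)^{-A}. \tag{1.3}$$
Sznajder and Zielezny (1976) have an analogue for kernels with very light tails, with windows of the length used in Section 4. In those settings $\phi$ is entire. For bounded errors our condition reduces to (1.3). In general $\phi$ may vanish on open sets, and Section 5 shows that (1.3) is then insufficient, while our condition can hold even if $\phi$ vanishes off a set of finite measure.

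### 1.2 The criterion

Throughout we assume that
$$E|Z|^\gamma<\infty\quad\text{for some }\gamma\in(0,1]. \tag{1.4}$$
Consequently $|\phi(u)-\phi(v)|\le C|u-v|^\gamma$. The law $\mu$ need not have a density.

Write $\phi_\psi(t)=\int e^{it\cdot x}\psi(x)dx$, with the same notation for measures, and
$$\|\psi\|_{H^s}^2=(2\pi)^{-d}\int(1+|t|^2)^s|\phi_\psi(t)|^2dt .$$
Fix $s>d/2$ and $b,M>0$. Let $\mathcal G$ consist of the densities with $\|g\|_{H^s}\le M$ that vanish for $|u|>b$. For $1<p<\infty$, let $\mathcal G_p$ consist of the densities with $\|g\|_{H^s}\le M$ and $\int\exp(|u/b|^p)g(u)du\le M$. We assume that the class in use contains a density $g_0$ for which the inequalities involving $M$ are strict. The minimax risk is
$$R_n=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|_2^2,$$
and $R_{n,p}$ is its analogue for $\mathcal G_p$.

The frequencies near $t$ at which the error leaves a signal of size at least $e^{-a}$ form the set
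$$E(t,\ell,a)=\{u\in\mathbb R^d:\ |u-t|\le\ell,\ \ |\phi(u)|\ge e^{-a}\}.$$
Fix any $\kappa>1$. Call $t$ *$(\ell,a)$-visible* if every complex polynomial $P$ satisfies
$$|P(t)|\le\kappa^{\deg P}\sup_{E(t,\ell,a)}|P|, \tag{1.5}$$
where the supremum over the empty set is zero. Equivalently, the extremal function of Siciak (1962) for $E(t,\ell,a)$ is at most $\log\kappa$ at $t$. When $d=1$ that function is the Green function with pole at infinity. Visibility is preserved when $\ell$ or $a$ increases, so
$$T(a)=\inf\{|t|:\ t\text{ is not }(a,a)\text{-visible}\}$$
is nondecreasing. It may be infinite. Our condition on the error is
$$\liminf_{a\to\infty}\ a^{-1}\log T(a)>0. \tag{C}$$

A point with $|\phi(t)|\ge e^{-a}$ is visible. Hence if $\{|\phi|\ge e^{-a}\}$ is a ball of radius $r(a)$, then $r(a)\le T(a)\le r(a)+a$. Thus $T$ extends the usual spectral cutoff to irregular $\phi$.

Below, $c$ and $C$ denote positive constants that may depend on $d,\mu,\kappa$ and the class of densities.

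## 2. ASYMPTOTIC RESULTS

Three lemmas are needed. The first recovers a Fourier transform at a visible frequency.

LEMMA 2.1. *Let $t$ be $(\ell,a)$-visible and let $\Psi$ be entire on $\mathbb C^d$. Suppose that $|\Psi(z)|\le B$ for $|z-t|\le e\kappa\ell$, and that $|\phi(u)\Psi(u)|\le\epsilon$ for real $u$ with $|u-t|\le\ell$. Then for every integer $m\ge0$,*
$$|\Psi(t)|\le\kappa^me^a\epsilon+Be^{-m}. \tag{2.1}$$

PROOF. Let $P$ be the Taylor polynomial of $\Psi$ at $t$ of order $m$. By Cauchy's estimates, the homogeneous term of degree $j$ is at most $B(e\kappa)^{-j}$ on $|u-t|\le\ell$. Therefore $|P|\le e^a\epsilon+B(e\kappa)^{-m}$ on $E(t,\ell,a)$. Since $P(t)=\Psi(t)$, (1.5) gives the result. ••

The second lemma shows that one invisible frequency produces a perturbation that the error almost annihilates. The difficulty is that a polynomial violating (1.5) may have arbitrarily large degree. The proof is in the Appendix.

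LEMMA 2.2. *There are positive constants $\theta,A_1,m_0$ with the following property. Suppose that $t$ is not $(\ell,a)$-visible, that $m$ is an integer with $m_0\le m\le a$, and that $1\le\ell\le m^2$. Then there is a real continuous function $\psi$, supported in $|u|\le A_1m/\ell$, such that*
$$\|\psi\|_2=1,\qquad \|\psi\|_{H^s}\le C(|t|+\ell)^s,\qquad \|\psi*\mu\|_1\le e^{-\theta m}.$$

The third lemma is the usual two-point argument; compare Donoho and Liu (1991). Fix a $C^\infty$ density $\chi$ that is supported in $|u|\le2$ and positive on $|u|\le1$, and put $\chi_r=r^{-d}\chi(\cdot/r)$.

LEMMA 2.3. *Let $\psi$ be real, continuous and supported in $|u|\le r$, with $\|\psi\|_2=1$, $\|\psi\|_{H^s}\le\tau^s$ and $\|\psi*\mu\|_1\le1/n$. Put $\tilde\psi=\psi-(\int\psi)\chi_r$. For large $n$ we have $\|\tilde\psi\|_2\ge1/2$ in both cases below, and:*

*(a) If $r=b/2$, then $R_n\ge c\tau^{-2s}$. For continuous $F$, the minimax mean squared error for $\int Fg$ over $\mathcal G$ is at least $c\tau^{-2s}(\int F\tilde\psi)^2$.*

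*(b) If $r\ge1$, then $R_{n,p}\ge c\,\tau^{-2s}r^{-2d}\exp\{-2(2r/b)^p\}$.*

PROOF. Since $\int\psi=\int\psi*\mu$, we have $|\int\psi|\le1/n$. Hence $\|\tilde\psi\|_2\ge1/2$, $\|\tilde\psi\|_{H^s}\le C\tau^s$ and $\|\tilde\psi*\mu\|_1\le2/n$. Let $w=c_0$ in case (a) and $w=c_0\exp\{-(2r/b)^p\}$ in case (b), and set
$$\alpha=c_0wr^{-d}\tau^{-s},\qquad g_\pm=(1-w)g_0+w\chi_r\pm\alpha\tilde\psi .$$
Sobolev's inequality gives $\|\psi\|_\infty\le C\tau^s$. For a small constant $c_0$ it follows that $\alpha\le1/4$ and $\alpha|\tilde\psi|\le w\chi_r$, so $g_\pm$ are densities. Their Sobolev norms exceed that of $g_0$ by at most $Cc_0$. In case (b) their exponential moments exceed that of $g_0$ by at most $2c_0$. Thus both belong to the class.

The total variation distance between the laws of the two samples is at most $n\alpha\|\tilde\psi*\mu\|_1\le1/2$. Le Cam's two-point inequality now gives all the assertions. ••

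THEOREM 2.1. *Under (1.4) there are constants $c,C$ such that, for all large $n$,*
$$c\,\{T(C\log n)+\log n\}^{-2s}\ \le\ R_n\ \le\ C\Big\{T(c\log n)+\frac{\log n}{\log\log n}\Big\}^{-2s}+Cn^{-c}. \tag{2.2}$$

PROOF. For the lower bound let $\beta=\min\{1,b/(2A_1)\}$, $a=C\log n$ and $m=\lfloor\beta a\rfloor$, with $C$ so large that $e^{\theta m}\ge n$. We may assume $T(a)<\infty$. Choose $t$ with $|t|\le T(a)+1$ that is not $(a,a)$-visible. Lemma 2.2 with $\ell=a$, followed by Lemma 2.3(a), gives the bound.

For the upper bound let $\hat\phi$ be the empirical characteristic function of the data. Choose $\hat g\in\mathcal G$ measurably so as to minimize, to within $1/n$,
$$\int|\hat\phi(u)-\phi(u)\phi_{\hat g}(u)|^2(1+|u|)^{-d-1}du .$$
Put $\Psi=\phi_{\hat g}-\phi_g$ and $\Delta^2=\int|\phi\Psi|^2(1+|u|)^{-d-1}du$. Since $\operatorname{Var}\hat\phi(u)\le1/n$, the triangle inequality gives $E\Delta^2\le C/n$. The loss is bounded, so the event $\Delta^2>n^{-1/2}$ contributes $O(n^{-1/2})$ to the risk. We work on its complement.

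The function $\phi\Psi$ is bounded and Hölder continuous of order $\gamma$, uniformly in $g$ and $\hat g$. Integrating over a small ball about $u$ shows that
$$|\phi(u)\Psi(u)|^{2+d/\gamma}\le C(1+|u|)^{d+1}\Delta^2 .$$
Let $a=c\log n$ with $c\le1/(4d+4)$. Then there is a $c_1>0$, not depending on $c$, such that for large $n$
$$\epsilon:=\sup_{|u|\le2e^a}|\phi(u)\Psi(u)|\le n^{-c_1}.$$
For any $S>0$ we also have
$$\|\hat g-g\|_2^2\le CS^d\sup_{|t|<S}|\Psi(t)|^2+CS^{-2s}. \tag{2.3}$$

First take $S=\min\{T(a),e^a\}$. Since $|\Psi(z)|\le2e^{b|\operatorname{Im}z|}$, Lemma 2.1 applies at each $|t|<S$ with $B=2e^{e\kappa ba}$. With $m=\lceil(e\kappa b+d+1)a\rceil$ it yields
$$|\Psi(t)|\le e^{Ca}n^{-c_1}+2e^{-(d+1)a}\le3e^{-(d+1)a},$$
provided $c$ is small. Because $2s>1$, (2.3) is then at most $C\{T(a)^{-2s}+e^{-a}\}$.

Next take $S=a/\log a$ and continue from the origin, as in Meister (2007). Choose $\rho>0$ with $|\phi|\ge1/2$ on $|u|\le\rho$. Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of order $m-1$, where now $m=\lceil2e^2bS\rceil$. For real $u$ we have $|\Psi(u)-P(u)|\le2(eb|u|/m)^m$. Chebyshev's growth inequality, applied on lines through the origin, gives
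$$\sup_{|t|\le S}|P|\le(2S/\rho)^{\deg P}\sup_{|u|\le\rho}|P|. \tag{2.4}$$
Hence $|\Psi(t)|\le2(2S/\rho)^m\epsilon+4e^{-m}\le e^{Ca}n^{-c_1}+4e^{-m}$ for $|t|\le S$. For small $c$, (2.3) is at most $CS^{-2s}$. The better of the two choices of $S$ gives (2.2). ••

For example, if $T(a)$ is of order $a^r$ with $r\ge1$, then $R_n$ is of exact order $(\log n)^{-2sr}$, whatever zeros $\phi$ may have. The factor $\log\log n$ matters only when $T(a)$ is of smaller order than $a$ along some sequence.

## 3. EXISTENCE OF DECONVOLUTING KERNELS

Call a Borel function $F^*$ a *correction* of a real function $F$ if $EF^*(u+Z)=F(u)$ for all $|u|\le b$. This is (1.1) for every true value that can occur. Let $\|F\|_{C^r}$ be the supremum of the derivatives of order at most $r$ on $|u|\le b+1$.

THEOREM 3.1. *Under (1.4) the following statements are equivalent.*

*(i) Condition (C) holds.*

*(ii) For some integer $r$ there is a linear map assigning to each $F\in C^r(\mathbb R^d)$ a continuous correction with $\sup|F^*|\le C\|F\|_{C^r}$.*

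*(iii) Every $F\in C^\infty(\mathbb R^d)$ has a correction with $\sup_{|u|\le b}EF^*(u+Z)^2<\infty$.*

*(iv) For every $F\in C^\infty(\mathbb R^d)$, the minimax mean squared error for $\int Fg$ over $\mathcal G$ is $O(1/n)$.*

*(v) For every $F\in C^\infty(\mathbb R^d)$, that error is $O(n^{-\delta})$ for some $\delta=\delta(F)>0$.*

*(vi) $R_n=O(n^{-\delta})$ for some $\delta>0$.*

*In particular, their validity does not depend on $\kappa$, $b$, $s$ or $M$.*

PROOF. Theorem 2.1 and the monotonicity of $T$ show that (i) and (vi) are equivalent. Clearly (ii) implies (iii) and (iv) implies (v). Averaging $F^*(X_j)$ shows that (iii) implies (iv). Two implications remain.

*(i) implies (ii).* Write $\langle t\rangle=2+|t|$. By (C) there is an $A$ such that every $t$ is $(a,a)$-visible with $a=A\log\langle t\rangle$. Put $D=e\kappa(b+1)$ and fix an integer $N\ge1+A+AD\log\kappa$. Let $\Psi$ be the Fourier transform of a finite complex measure on $|u|\le b$, and define the finite quantities
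$$Y=\sup_{u\in\mathbb R^d}\langle u\rangle^{-N}|\Psi(u)|,\qquad \epsilon=\sup_{u\in\mathbb R^d}\langle u\rangle^{-1}|\phi(u)\Psi(u)| .$$
We claim that
$$Y\le C\epsilon. \tag{3.1}$$

Take a $C^\infty$ function $\zeta$ that equals one on $|u|\le b$ and has compact support in $|u|<b+1$. Then
$$\Psi(z)=(2\pi)^{-d}\int\phi_\zeta(z-u)\Psi(u)du,\qquad |\phi_\zeta(w)|\le C\langle w\rangle^{-N-d-1}e^{(b+1)|\operatorname{Im}w|}.$$
It follows that $|\Psi(z)|\le C_1Y\langle t\rangle^Ne^{Da}$ for $|z-t|\le e\kappa a$, with a constant $C_1\ge1$. Apply Lemma 2.1 with $m=\lceil Da+\log(2C_1)\rceil$. By the choice of $N$,
$$|\Psi(t)|\le C\kappa^{Da}e^a\langle t\rangle\epsilon+\tfrac12Y\langle t\rangle^N\le(C\epsilon+\tfrac12Y)\langle t\rangle^N .$$
Dividing by $\langle t\rangle^N$ and taking the supremum proves (3.1).

Fix $t$. By (3.1), the map $\phi\Psi/\langle\cdot\rangle\mapsto\Psi(t)$ is a well-defined linear functional of norm at most $C\langle t\rangle^N$ on a subspace of $C_0(\mathbb R^d)$. By the Hahn–Banach and Riesz theorems it is represented by a complex measure $\nu_t$ with total variation at most $C\langle t\rangle^N$. Define
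$$k_t(x)=\int e^{iv\cdot x}\langle v\rangle^{-1}d\nu_t(v).$$
This function is continuous and bounded by $C\langle t\rangle^N$. Taking for $\Psi$ the transform of a point mass at $u$ gives $Ek_t(u+Z)=e^{it\cdot u}$ for $|u|\le b$.

Now let $r=N+d+1$ and expand $\zeta F=\sum_jc_je^{it_j\cdot u}$ in a Fourier series on $[-b-1,b+1]^d$. Since $|c_j|\le C\|F\|_{C^r}\langle t_j\rangle^{-r}$, the series $F^*=\operatorname{Re}\sum_jc_jk_{t_j}$ converges uniformly and has the properties in (ii).

*(v) implies (i).* Suppose that (C) fails, so that $T(a_j)\le e^{o(a_j)}$ for some sequence $a_j\to\infty$. As in the proof of Theorem 2.1, Lemma 2.2 provides functions $\psi_j$ satisfying the hypotheses of Lemma 2.3(a), with $\tau_j=e^{o(a_j)}$ and $n_j=\lfloor e^{ca_j}\rfloor$. By that lemma and (v), every $F\in C^\infty(\mathbb R^d)$ belongs to one of the sets
$$\mathcal A_q=\Big\{F:\ \Big|\int F\tilde\psi_j\Big|\le qe^{-a_j/q}\ \text{ for all }j\Big\},\qquad q=1,2,\dots$$
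These sets are closed, convex and symmetric in the Fréchet space $C^\infty(\mathbb R^d)$. By Baire's theorem one of them contains a neighborhood of zero. Applying this to multiples of $\cos(t\cdot u)$ and $\sin(t\cdot u)$, we find $k$ and $q$ such that
$$|\phi_{\tilde\psi_j}(t)|\le C\langle t\rangle^ke^{-a_j/q}\quad\text{for all }t\text{ and }j.$$
Therefore the integral of $|\phi_{\tilde\psi_j}|^2$ over $|t|\le a_j\tau_j$ tends to zero. The integral over the complement is $O(a_j^{-2s})$ by the Sobolev bound. This contradicts $\|\tilde\psi_j\|_2\ge1/2$.

Finally, (i) does not involve $b,s,M$, and (vi) does not involve $\kappa$. ••

Under (C), let $K$ be a smooth compactly supported density and let $K^*_{x,\lambda}$ be the correction of $K\{(\cdot-x)/\lambda\}$ given by (ii). Define
$$\hat g(x)=(n\lambda^d)^{-1}\sum_{j=1}^nK^*_{x,\lambda}(X_j),\qquad|x|\le b,$$
and $\hat g(x)=0$ otherwise. For $|x|\le b$, its conditional expectation given the true values is the error-free kernel estimator. For $\lambda\le1$ its mean integrated squared error is $O(n^{-1}\lambda^{-2d-2r}+\lambda^{2\min(s,1)})$. So whenever any estimator has a polynomial rate over $\mathcal G$, a deconvoluting kernel estimator has one. The kernel is here allowed to depend on $x$ and $X_j$ separately.

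The criterion takes a simpler form in two cases. We use the following facts about a compact set $E\subset\mathbb R$ (Ransford, 1995, Chapter 5).

- The capacity of $E$ is the infimum of $(\sup_E|P|)^{1/\deg P}$ over nonconstant monic polynomials $P$. An interval of length $L$ has capacity $L/4$.
- For every probability measure $\nu$ on $E$, $\log\operatorname{cap}E\ge\iint\log|u-v|\,d\nu(u)d\nu(v)$.
- If $E\subset[t-\ell,t+\ell]$ has positive capacity, then $|P(t)|\le(\ell/\operatorname{cap}E)^{\deg P}\sup_E|P|$ for all polynomials $P$. This follows from Bernstein's lemma.

COROLLARY 3.1. *(a) If $d=1$ and (1.4) holds, then (C) is equivalent to (1.2). (b) If $Z$ is bounded, then in any dimension (C) is equivalent to (1.3).*

PROOF. (a) Assume (1.2), with $A>1$. Since $|\phi|$ is even, the third fact shows that every $t$ of large modulus is $(A\log|t|,A\log|t|)$-visible with $\kappa=A^2$. By (2.4), the remaining $t$ are $(a,a)$-visible for large $a$ once $\kappa$ is enlarged. Thus (C) holds for one $\kappa$, and hence for all.

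Conversely assume (C), and let $a=A\log t$ with $A$ and $t$ large. Every point of $[t-a,t+a]$ is then $(a,a)$-visible, so
$$\sup_{[t-a,t+a]}|P|\le\kappa^{\deg P}\sup_{E(t,2a,a)}|P| .$$
The first fact gives $\operatorname{cap}E(t,2a,a)\ge a/(2\kappa)$, which implies (1.2) with a larger $A$.

(b) At a visible point the set in (1.5) is nonempty, so (C) implies (1.3). Under (1.3), Ehrenpreis's theorem applied to the law of $-Z$ gives every smooth $F$ a smooth correction. Since $Z$ is bounded, statement (iii) follows. ••

## 4. UNBOUNDED TRUE VALUES

When $U$ is unbounded, its characteristic function can be continued only across shorter gaps. For $1<p<\infty$ let
$$T_p(a)=\inf\{|t|:\ t\text{ is not }(a^{1-1/p},a)\text{-visible}\}.$$
The case $p=2$ covers finite normal mixtures.

THEOREM 4.1. *Under (1.4), $R_{n,p}=O(n^{-\delta})$ for some $\delta>0$ if and only if $\liminf_{a\to\infty}a^{-1}\log T_p(a)>0$.*

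PROOF. Let $q=p/(p-1)$ and $\ell=a^{1/q}$. Define $\hat g$ and $\Psi$ as in the proof of Theorem 2.1, minimizing over $\mathcal G_p$. Young's inequality gives $|\Psi(z)|\le2M\exp(|b\operatorname{Im}z|^q)$, so Lemma 2.1 applies with $B=e^{Ca}$. The argument for the first choice of $S$, with $m=\lceil(C+d+1)a\rceil$, yields
$$R_{n,p}\le C\,T_p(c\log n)^{-2s}+Cn^{-c}.$$
This proves sufficiency.

For necessity suppose that $T_p(a)\le e^{o(a)}$ along a sequence $a\to\infty$. Fix $\beta\in(0,1)$ and apply Lemma 2.2 with $m=\lfloor\beta a\rfloor$. The resulting $\psi$ is supported in the ball of radius $r=A_1\beta a^{1/p}$ and has Sobolev norm $e^{o(a)}$. With $n=\lfloor e^{\theta m}\rfloor$, Lemma 2.3(b) gives
$$\frac{-\log R_{n,p}}{\log n}\le\frac{2(2A_1/b)^p}{\theta}\,\beta^{p-1}+o(1).$$
Since $p>1$ and $\beta$ is arbitrary, no polynomial rate holds. ••

## 5. APPLICATIONS

We return to the class $\mathcal G$ and compare several types of error. One test for visibility is convenient. If a measurable set $E$ fills a fraction $\delta$ of a ball in $\mathbb R^d$, then the supremum of $|P|$ on the ball is at most $(4d/\delta)^{\deg P}\sup_E|P|$ (Brudnyi and Ganzburg, 1973). Hence $t$ is visible, with $\kappa=4d/\delta$, whenever $E(t,\ell,a)$ fills a fraction $\delta$ of its window.

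### 5.1 Atoms and jumps

Suppose that $\mu$ satisfies (1.4) and has an atom. By Wiener's theorem, the average of $|\phi|^2$ over a ball of radius $a$ tends to the sum of the squared atoms, uniformly in the center. Thus $\{|\phi|\ge c\}$ fills a fixed fraction of every large ball, and (C) holds. This covers the model of Stefanski and Carroll in which some observations are error free, however small their proportion. For compactly supported $\mu$ the solvability of the convolution equation is due to Abramczuk (1984).

When $d=1$, the same argument applies to $u^k\phi(u)$ if the $k$th derivative of $\mu$ is a finite measure with an atom. Uniform, triangular and truncated normal errors therefore satisfy (C).

### 5.2 Smooth errors

If $\phi$ decreases faster than every power, then for each $\delta>0$ the set $E(t,a,a)$ is empty when $|t|=e^{\delta a}$ and $a$ is large. So (C) fails.

For nonsingular normal errors the upper bound in (2.2) gives the true order, $(\log n/\log\log n)^{-2s}$. To see this, run Steps 2 and 3 of the Appendix with
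$$t=0,\quad m=\lceil a/\log a\rceil,\quad \ell=2A_1m/b,\quad x_0=(\tfrac12,0,\dots,0),\quad Q(x)=(2x_1)^N .$$
For $|u|\le C\sqrt a$ we have $|Q(u/\ell)|\le e^{-a}$, and for other $u$ we have $|\phi(u)|\le e^{-a}$. Thus (A.4) holds with $a$ in place of $\theta_0m$. This produces $\psi$ with $\|\psi*\mu\|_1\le e^{-ca}$ and $\|\psi\|_{H^s}\le C\ell^s$, and Lemma 2.3(a) applies. No error satisfying (1.4) has a worse order of risk.

### 5.3 Singular errors

Let $d=1$ and $Z=\sum_{j\ge1}\pm q^{-j}$ with independent fair signs, so that $\phi(u)=\prod_{j\ge1}\cos(u/q^j)$. For $q=3$ and $q=4$ the law is singular and lives on a Cantor set.

If $q=4$, then $|\phi(u)|\ge\prod_j|\cos(u/2^j)|=|\sin u|/|u|$, and (C) holds. If $q=3$, we claim that
$$\exp\{-C(\log n)^{1/2}\}\le R_n\le\exp\{-c(\log n)^{1/2}\}. \tag{5.1}$$
Let $k=\lceil2\sqrt a\,\rceil$ and $t=3^k\pi/2$. For $|v|\le a$ and large $a$,
$$|\phi(t+v)|\le\prod_{j=1}^k|\sin(v/3^j)|\le a^k3^{-k(k+1)/2}<e^{-a}.$$
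Hence $T(a)\le e^{C\sqrt a}$.

In the other direction, suppose that $|u|\le3^J$ and that $u$ is at distance at least $1/4$ from $(\pi/2)\mathbb Z$. The $j$th factor of $\phi(u)$ has modulus at least $3^{-j}/(2\pi)$, and the factors with $j>J$ have product at least $1/2$. So $|\phi(u)|\ge e^{-CJ^2}$. Such $u$ fill more than half of every long window, and therefore $T(a)\ge e^{c\sqrt a}$ with $\kappa=8$. Theorem 2.1 now gives (5.1).

The middle-thirds Cantor error has no density at all. Yet it is harder to remove than a gamma error of any shape, and some $C^\infty$ functional of $g$ cannot be estimated under it at any polynomial rate.

### 5.4 Why capacity is needed

Let $\eta$ be the density with characteristic function $(1-|t|)_+$. For $0<w_k\le1\le t_k$ consider the error density
$$h(x)=\frac6{\pi^2}\sum_{k\ge1}k^{-2}w_k\,\eta(w_kx)\{1+\cos(t_kx)\}.$$
For $u>1$ its characteristic function vanishes outside the intervals $|u-t_k|\le w_k$, and it is at least $ck^{-2}$ on their middle halves. If $w_k\ge k^{-2}$, then (1.4) holds with $\gamma=1/4$.

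Two estimates follow from the facts in Section 3. A union of $N$ intervals of length at most $w$, inside a window of length $2a$, has capacity at most $\{w(2a)^{N-1}\}^{1/N}$; use the monic polynomial vanishing at their midpoints. A set containing $N$ intervals of length $w$, separated by gaps of at least $ca/N$, has capacity at least $c'a(w/a)^{1/N}$; use the uniform measure on them.

*Narrow, closely spaced intervals.* Take $t_k=k$ and $w_k=k^{-2}$. With $a=3\log t$, the set $E(t,a,a)$ contains of order $a$ intervals of length $e^{-a}$ at unit spacing. Its capacity is at least $ca$, so (1.2) holds. Corrections exist for every $b$, although $\{\phi\ne0\}$ has finite Lebesgue measure.

*Wide, sparse intervals.* Take $t_k=k\log(k+2)$ and $w_k=1$. Then (1.3) holds. But a window of radius $A\log t$ meets a bounded number of intervals, so the capacity in (1.2) is $o(\log t)$. Every statement in Theorem 3.1 fails.

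*The moment assumption.* Take $t_k=k$ and $w_k=\exp(-e^k)$. Now (1.2) fails. Nevertheless, for $b<\pi$ a smooth $F$ agrees on $[-b,b]$ with a rapidly convergent series $\sum c_ke^{iku}$, and $\sum c_ke^{ikx}/\phi(k)$ is a bounded correction. So (1.4) cannot simply be omitted.

## APPENDIX

We prove Lemma 2.2, using two known results.

First, a polynomial $P$ of degree $D$ satisfies, for $x\in\mathbb R^d$, $z\in\mathbb C^d$ and $\rho>0$,
$$|P(z)|\le\exp(dD|z-x|/\rho)\,\sup\{|P(u)|:\ u\in\mathbb R^d,\ |u-x|\le\rho\}. \tag{A.1}$$
In one variable, Bernstein's inequality gives $|P(z)|\le\{|z|+(1+|z|^2)^{1/2}\}^D\sup_{[-1,1]}|P|$, and the factor is at most $e^{D|z|}$. Applying this in each coordinate of the inscribed cube gives (A.1).

Second, let $\Omega=\{z\in\mathbb C^d:|z|<4\}$, let $V$ be plurisubharmonic on $\Omega$, and let $V(z_0)=0$. By the extension theorem of Ohsawa and Takegoshi (1987), there is a holomorphic function $H$ on $\Omega$ with
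$$H(z_0)=1,\qquad\int_\Omega|H|^2e^{-V}\le C_d, \tag{A.2}$$
where $C_d$ depends only on $d$. The use of (A.2) in Step 1 follows the approximation method of Demailly (1992).

*Step 1: reducing the degree.* Change variables by $u=t+\ell x$, and let $E$ be the image of $E(t,\ell,a)$ in the unit ball. Put
$$\theta_0=\min\{1,\gamma\log\kappa/(4d)\},\qquad N=(8d+1)m .$$
We construct a polynomial $Q$ and a real point $x_0$, with $|x_0|\le1/2$, such that for real $x$
$$\begin{gathered}|Q(x_0)|\ge\tfrac12,\qquad |Q(x)|\le Ce^N\max(1,|x|)^N,\\ |Q(x)|\le C\ell^de^{-\theta_0m}\quad\text{if }|x|\le\tfrac34\text{ and }|\phi(t+\ell x)|\ge2e^{-\theta_0m}.\end{gathered} \tag{A.3}$$

If $E$ is empty, take $Q=1$; the last requirement is vacuous because $\theta_0m\le a$. Otherwise there is a polynomial $P$ of degree $D\ge1$ with $|P(0)|>\kappa^D\sup_E|P|$. Normalize it so that its maximum modulus on the real ball $|x|\le1/2$ equals one, attained at $x_0$. The function $v=D^{-1}\log|P|$ is plurisubharmonic, with $v(x_0)=0$ and $v\le-\log\kappa$ on $E$. By (A.1), $v\le8d$ on $\Omega$.

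Apply (A.2) with $V=2mv$ and $z_0=x_0$. The mean value inequality gives
$$|H(z)|\le Cr^{-d}\exp\Big\{m\sup_{|w-z|<r}v(w)\Big\}$$
for every ball $|w-z|<r$ contained in $\Omega$. In particular $|H|\le Ce^{8dm}$ on $|z|\le3$.

Let $x$ be as in the second line of (A.3). By the Hölder continuity of $\phi$, the real ball of radius $\rho=c\ell^{-1}e^{-\theta_0m/\gamma}\le1/4$ about $x$ lies in $E$. By (A.1), $v\le-\frac12\log\kappa$ on the complex ball of radius $r=\rho\min\{1,\log\kappa/(2d)\}$ about $x$. Therefore
$$|H(x)|\le C\ell^de^{d\theta_0m/\gamma}\kappa^{-m/2}\le C\ell^de^{-\theta_0m}.$$

Let $Q$ be the Taylor polynomial of $H$ at $0$ of order $N$. The homogeneous term of degree $j$ is at most $Ce^{8dm}(|z|/3)^j$. Hence $|H-Q|\le Ce^{-m}$ on $|z|\le1$, and (A.3) follows for large $m$.

*Step 2: localizing.* Let $A_0=(48ed)^{1/2}$ and
$$W(x)=\prod_{i=1}^d\left[\frac{\sin\{A_0(x_i-x_{0i})\}}{A_0(x_i-x_{0i})}\right]^{2N}.$$
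Then $W(x_0)=1$ and $|W(x)|\le\min[1,\{d/(A_0^2|x-x_0|^2)\}^N]$ for real $x$. If $|x|\ge3/4$, then $|x-x_0|\ge|x|/3$ and $\max(1,|x|)\le4|x|/3$, so
$$|Q(x)W(x)|\le C(4|x|)^{-N}.$$

Define $\Psi(t+\ell x)=Q(x)W(x)/\sup_{\mathbb R^d}|QW|$. The denominator is at least $1/2$, and $\sup|\Psi|=1$. At each $|x|\le3/4$, either $|\phi(t+\ell x)|<2e^{-\theta_0m}$ or the last bound in (A.3) applies. Thus
$$\int|\Psi|\le C\ell^d,\qquad\int|\phi\Psi|\le C\ell^{2d}e^{-\theta_0m}. \tag{A.4}$$
The function $\Psi$ is integrable and is entire of exponential type $2NA_0/\ell$ in each variable. By the Paley–Wiener theorem, $\Psi=\phi_{\psi_0}$ for a continuous function $\psi_0$ supported in $|u|\le A_1m/\ell$, where $A_1=2\sqrt d\,(8d+1)A_0$.

*Step 3: the norms.* Fourier inversion and (A.4) give
$$\|\psi_0\|_1\le Cm^d,\qquad\|\psi_0*\mu\|_\infty\le C\ell^{2d}e^{-\theta_0m}.$$
Since $1=\sup|\Psi|\le\|\psi_0\|_1$, the Cauchy–Schwarz inequality gives $\|\psi_0\|_2\ge cm^{-d/2}$.

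Put $L=e^{\theta_0m/(2d)}$ and split the integral at radius $L+A_1m$. By (1.4), $P(|Z|>L)\le CL^{-\gamma}$, so
$$\|\psi_0*\mu\|_1\le C(L+A_1m)^d\ell^{2d}e^{-\theta_0m}+Cm^dL^{-\gamma}.$$
Because $\ell\le m^2$, the right side is at most $\frac12e^{-\theta m}\|\psi_0\|_2$ for large $m$, with $\theta=\gamma\theta_0/(4d)$.

The frequencies $|u-t|\le\ell$ contribute at most $C(|t|+\ell)^{2s}\|\psi_0\|_2^2$ to $\|\psi_0\|_{H^s}^2$. By Step 2 the others contribute at most $C(|t|+\ell)^{2s}\ell^d4^{-2N}$, which is smaller for large $m$.

Finally, the real or the imaginary part of $\psi_0$ has $L^2$ norm at least $\|\psi_0\|_2/2$. Passing to that part increases neither the Sobolev norm nor the $L^1$ norm of the convolution with $\mu$. Dividing it by its $L^2$ norm gives the required $\psi$. ••
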